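# Excluded Minors for the Uncapacitated Single-Source Flow Problem with Piecewise Linear Concave Costs in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum cost flows in acyclic, uncapacitated networks with one source and explicitly given piecewise linear concave costs. Dynamic programming for this problem works with the optimal cost as a function of a few demands. We determine the minor-closed graph classes on which these functions have quasi-polynomially many linear pieces. There are two families of obstructions, and each of them produces exponentially many pieces. We also classify the complexity of the problem for all minor-closed classes of planar graphs, and for all minor-closed classes when the arcs leaving the source are unrestricted. In each setting one family of graphs separates quasi-polynomial time from NP-hardness.

**Key words:** Concave costs, Fixed charges, Acyclic networks, Dynamic programming, Graph minors

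## 1. Introduction

Let $G=(V,E)$ be an acyclic directed graph whose only source is $v_0$. Every other vertex $v$ has a demand $q(v)\ge0$. A flow is a nonnegative function on $E$ with net inflow $q(v)$ at each $v\ne v_0$. The cost of an arc $e$ is

$$f_e(x)=\min_i\,(c_{e,i}+\ell_{e,i}x),\qquad c_{e,i},\ell_{e,i}\ge0,\quad f_e(0)=0. \tag{1}$$

All data are rational, and $m$ is the total number of affine terms in (1). We consider the following problem.

(P) Minimize $\sum_e f_e(x(e))$ over all flows $x$.

For integral demands this includes fixed charges, since the cost $\alpha x+\beta$ for $x>0$ can be replaced by $\min\{\alpha x+\beta,(\alpha+\beta)x\}$. For $X\subseteq V$, let $H_X(y)$ be the optimal cost after the demands on $X$ are increased by $y\ge0$. This function is a minimum of affine functions.

Problem (P) is NP-hard, see Guisewite and Pardalos [9]. The known tractable cases mostly depend on a special shape of the network or on the position of the demands. They include the lot-sizing networks of Zangwill [21], planar networks with all terminals on a fixed number of faces [8], strong series-parallel networks [20], production-transportation networks with a fixed number of factories [19], and directed grids with a fixed number of rows [1, 11]. Some simple graph families for the related cable-trench problem are treated in [7].

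Burkard, Dollani and Thach [6] proposed a dynamic program for networks with small separators. It is based on functions of the type $H_X$, where $X$ is the separator. They approximate these functions by linear programs and prove finite convergence, but give no bound on the effort. This leaves two questions. Which networks have value functions with a short exact description? And which networks can be solved efficiently, wherever the demands lie?

We answer the first question for all minor-closed classes, and the second in two broad settings. Minors always refer to the underlying simple undirected graph. We need the following graphs.

- $T_t$ is the chain of the $t$ triangles $u_{i-1}w_iu_i$, $1\le i\le t$.
- $F_t$ is $T_t$ together with a *hub* adjacent to $w_1,\dots,w_t$.
- $L_t$ has $t$ layers of two vertices, and consecutive layers are completely joined.
- $L_t^+$ is $L_t$ with one more edge, joining the first layer to the last.

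Quasi-polynomial time means $2^{(\log m)^{O(1)}}$ times a polynomial in the input length.

**THEOREM 1.1.** *Let $\mathcal G$ be a minor-closed class.*

*(i) If $\mathcal G$ omits some $F_t$ and some $L_t$, then for every fixed $k$, every network in $\mathcal G$ and every $X$ with $|X|\le k$, the function $H_X$ is a minimum of $2^{(\log m)^{O(1)}}$ affine functions.*

*(ii) Otherwise $\mathcal G$ contains arbitrarily large networks in which some $H_X$ with $|X|\le2$ requires $2^{\Omega(m)}$ affine functions.*

**THEOREM 1.2.** *Let $\mathcal G$ be a minor-closed class.*

*(i) If $\mathcal G$ omits some $F_t$ and some $L_t^+$, then (P) can be solved on $\mathcal G$ in quasi-polynomial time.*

*(ii) If $\mathcal G$ contains every $F_t$, then (P) is NP-hard on $\mathcal G$.*

In production and location models $v_0$ is an artificial vertex joined to all possible supply sites, so that the physical network is $G-v_0$. This is the setting of part (ii) below.

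**COROLLARY 1.3.** *Let $\mathcal G$ be a minor-closed class.*

*(i) Suppose that $\mathcal G$ consists of planar graphs, or more generally omits $K_5$. Then (P) on $\mathcal G$ is solvable in quasi-polynomial time if $\mathcal G$ omits some $F_t$, and is NP-hard otherwise.*

*(ii) On the networks with $G-v_0\in\mathcal G$, problem (P) is solvable in quasi-polynomial time if $\mathcal G$ omits some $T_t$, and is NP-hard otherwise.*

The tractable classes in (ii) are those of bounded bridge-depth in the sense of Bougeret, Jansen and Sau [5]. They include the graphs of bounded treedepth and those of bounded feedback vertex number. We know of no earlier classification of this kind for (P). Our running times do not improve the polynomial bounds known for special networks, several of which allow arbitrary concave costs.

The proof rests on a crossing property: along a chain of subnetworks, the difference of two optimal solutions changes sign at most three times, provided that they agree in a few parameters. This is an analogue of Aubry's crossing lemma [2]. The remaining parameters are removed by a subdivision argument of logarithmic depth, in the manner of Gusfield [10] and Mulmuley [14]. The graph-theoretic part builds on a theorem of Huynh et al. [13].

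Section 2 describes the dynamic program. Sections 3 and 4 bound its lists for some basic constructions. Section 5 reduces the general case to these constructions, and Section 6 contains the lower bounds.

## 2. A dynamic programming scheme

Throughout, *bounded* means bounded in terms of $t$ and $k$. The constants in $O(\cdot)$ may also depend on $t$ and $k$.

Replace each arc by parallel arcs, one for each term of (1), with *charge* $c_e$ and *length* $\ell_e$. Some optimal flow is supported on an arborescence [21]. Hence (P) asks for a spanning arborescence that minimizes the sum of its charges plus $\sum_v q(v)p(v)$. Here the *price* $p(v)$ is the length of the path to $v$.

A *piece* is a set $P$ of arcs with a bounded set $X$ of *ports*. The ports include every vertex that meets both $P$ and $E\setminus P$, and also $v_0$ if it meets $P$. Further ports are allowed. The other vertices of $P$ are *inner* vertices.

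An *environment* consists of a set $W$ of auxiliary arcs on $X\cup\{r\}$, where $r$ is a new vertex, real lengths $\delta$ for these arcs, and real demands $y$ for the ports. A *solution* is a set $o\subseteq P$ such that $o\cup W$ is an arborescence with root $r$ spanning the ports and the inner vertices. Its cost is

$$\sum_{e\in o}c_e+\sum_{v\text{ inner}}q(v)p(v)+\sum_{v\in X}y_v\,p(v). \tag{2}$$

Equivalently, the cost is the sum of the charges plus the sum of length times flow over $o\cup W$.

The *pattern* of $o$ records $W$ and, for each port, its nearest proper ancestor in $X\cup\{r\}$. The number of patterns is bounded. We call $o$ *optimal* if it is cheapest among the solutions with its pattern. Ties are broken by the smaller value of $\sum_{e_i\in o}2^i$, for a fixed numbering of the arcs. A *candidate* is a solution, together with its pattern, that is optimal in some environment.

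We shall use three facts.

**(A) Convexity.** For a fixed pattern, the cost difference of two solutions is affine in $(\delta,y)$, because the products of $\delta$ and $y$ in (2) depend only on the pattern. So the parameters for which a candidate is optimal form a convex set.

**(B) Restriction.** Let $P'\subseteq P$ be a piece none of whose inner vertices is a port of $P$. If $o$ is optimal, then $o\cap P'$ is optimal in an induced environment with the same prices and flows. To obtain this environment, replace each path that joins consecutive ports of $P'$ (or $r$) outside $P'$ by an auxiliary arc of the same length. Move every outside demand to its nearest ancestor among these ports. A better solution of $P'$ with the same pattern would improve $o$ without changing the pattern of $o$.

**(C) Exchange.** Let $o,o'$ be optimal in two environments. Exchange their arcs within some set on which they differ, and suppose that the results are solutions with the original patterns. Then the sum of the two costs strictly increases. Indeed, both solutions become worse, while the sum of the tie-breaking terms stays the same.

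**THEOREM 2.1.** *Suppose that $G$, with the port $v_0$, is split recursively into two pieces until single edges remain. If each piece has at most $N$ candidates, then (P) can be solved in time polynomial in $N$ and the input length.*

*Proof.* We compute all candidates from the bottom up. For a piece and a pattern, list those unions of candidates of the two parts that are solutions with this pattern. By (B), the list contains the optimal solution for every environment. So a member is a candidate exactly if it beats all other members for some $(\delta,y)$. By (A), this is a system of weak and strict linear inequalities. The candidate of the whole network solves (P). □

## 3. Pieces with two ports

A *bundle* is a piece with two ports $u,u'$. A solution is *split* if none of its arcs enters a port. Its *draw* $a$ is then the total demand of the inner vertices served from $u$. Otherwise the solution is *through*, and it contains a path of some length $\ell$ between the ports. Since $G$ is acyclic, this path has the same direction in all through solutions.

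Up to terms that do not depend on $o$, the cost is $c(o)+d\,a(o)$ or $c(o)+x\,\ell(o)$, respectively. Here $c(o)$ depends only on $o$, $d=p(u)-p(u')$, and $x$ is the flow leaving the bundle at the head of the path. Let $\Delta$ denote the difference between two solutions, each taken in its own environment. By (C), two different optimal solutions of the same type satisfy

$$\Delta d\cdot\Delta a<0\qquad\text{or}\qquad\Delta x\cdot\Delta\ell<0,\quad\text{respectively.} \tag{3}$$

In particular, they have different draws or different lengths.

We also allow $u'$ to be replaced by a bounded set $A$. A solution is then called *idle* if none of its arcs lies on a path from $r$ to $A$. An idle solution is split, or it is through from a particular vertex of $A$ to $u$. These $|A|+1$ possibilities are its *modes*.

Two idle solutions of the same mode are *compatible* if they are optimal in environments with equal prices on $A$. The amounts drawn from $A$ then cost the same in both environments, so (3) holds with $d=p(u)$. For a bundle, the modes are split and through, and any two optimal solutions of the same mode count as compatible.

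A *parallel composition* joins two pieces with the same ports. A *series composition* joins a bundle with ports $u,w$ to a piece with ports $w,u'$ (or $w$ and $A$), and makes $w$ inner.

**LEMMA 3.1.** *Let $Q$ be a series or parallel composition of $Q_1$ and $Q_2$. Let $\mathcal F$ be a set of pairwise compatible solutions of one mode. Let $\mathcal F_i$ consist of those restrictions to $Q_i$ that have the same type, split or through, as the members of $\mathcal F$. Then $|\mathcal F|\le|\mathcal F_1|+|\mathcal F_2|$.*

*Proof.* In the parallel split case both parts see the same $\Delta d$. By (3), their draws never change in opposite directions. The pairs of draws therefore form a chain in a product of two linear orders, which gives the bound. In the series through case the same argument applies to the lengths, since both parts see the same $\Delta x$.

In the series split case exactly one part is split, and its solution determines the draw of $Q$. In the parallel through case exactly one part is through, and its solution determines the length. By (3), the members of $\mathcal F$ have distinct draws or lengths. □

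A *cross composition* is a bundle $Q$ with ports $u,u'$ made of a bundle $Q'$ with ports $w,w'$ and four *side bundles* $uw,uw',u'w,u'w'$. Let $\sigma$ and $\tau$ denote the numbers of optimal split and through solutions.

**LEMMA 3.2.** *If each side bundle has at most $M$ candidates, then $\sigma(Q)\le\sigma(Q')+10M^4$ and $\tau(Q)\le\tau(Q')+10M^4$.*

*Proof.* Consider the optimal split solutions of $Q$. If $w$ and $w'$ are served from the same port, then this port and the side bundles determine the draw. There are at most $2M^4$ such solutions. In all others $Q'$ is split. Call the solution *straight* if $w$ is served from $u$, and *twisted* otherwise.

For a straight solution, let $a$ be the draw of $Q'$ from $w$, $a_1$ the draw of $uw'$ from $u$, and $a_2$ the draw of $u'w$ from $w$. Let $\ell_1,\ell_2$ be the lengths of $uw$ and $u'w'$. Apart from terms involving a single bundle and not $d$, the cost is

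$$d(a+a_1+a_2)+\ell_1(a+a_2)-\ell_2(a+a_1).$$

In the coordinates $(a,a_1,a_2,-\ell_1,\ell_2)$, every product of two coordinates has a negative coefficient. We use the standard argument of Topkis [17]. Let $o,o'$ be optimal for $d<d'$, and exchange the bundles in which $o'$ has the larger coordinate. The total cost does not increase, so by (C) there are no such bundles. Hence the straight solutions form a chain. Their number exceeds the number of solutions of $Q'$ used by them by at most $4M$. The same holds for the twisted solutions.

No solution of $Q'$ is used by both kinds. Suppose that it is used in a straight solution at $d$ and in a twisted one at $d'$, and add its draws to the demands of $w$ and $w'$. Then $Q$ falls apart into the two bundles $u$–$w$–$u'$ and $u$–$w'$–$u'$. The first draws at least as much from $u$ in the straight solution as in the twisted one, so (3) gives $d<d'$. The second gives $d'<d$. This contradiction proves the bound on $\sigma$.

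Now consider through solutions, say from $u$ to $u'$. If the path avoids $Q'$, two side bundles determine its length, which gives at most $2M^2$ solutions. Otherwise acyclicity fixes the route, say $u,w,w',u'$, with lengths $\ell_1,\ell,\ell_2$. Let $a_1$ be the draw of $uw'$ from $w'$, and $a_2$ the draw of $u'w$ from $u'$. The relevant part of the cost is

$$x(\ell_1+\ell+\ell_2)+(\ell_1+\ell)a_1+(\ell+\ell_2)a_2 .$$

By the same exchange, these solutions form a chain in the coordinates $(-\ell_1,-\ell,-\ell_2,a_1,a_2)$. So there are at most $\tau(Q')+4M$ of them. □

## 4. Ladders and trees

A *ladder* is a sequence of bundles $Q_1,\dots,Q_N$ placed along two *tracks*, which are described by pairs $(u_j,u_j')$, $0\le j\le N$. Each $Q_j$ is of one of two kinds.

- A *rung* leaves the pair unchanged and has the ports $u_j,u_j'$.
- A *rail* replaces one member of the pair by a new vertex, and has the old and the new vertex as its ports.

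The ports of the ladder are the vertices of the first and the last pair. A *fan* is defined in the same way, with every $u_j'$ replaced by one bounded set $A$. All its rails lie on the first track.

A *tree piece* is built on a tree with root $z$ and a bounded set $A$ of further vertices. Each edge of the tree is a bundle, called a *link*. At each vertex $v$ of the tree we may attach any number of pieces with ports $A\cup\{v\}$, called *spokes*. The ports of the tree piece are $A\cup\{z\}$. With a one-vertex tree, this includes the union of any number of pieces that have the same ports.

**THEOREM 4.1.** *A ladder or tree piece built from $O(m)$ pieces, each with at most $M$ candidates, has at most $(Mm)^{O(\log m)}$ candidates.*

The proof needs some notation and three lemmas. In a ladder, let $\xi_j$ and $\xi_j'$ be the flows passing from left to right at $u_j$ and $u_j'$, between $Q_j$ and $Q_{j+1}$. Up to additive constants given by the demands, which we suppress, $\xi_j+\xi_j'$ is independent of $j$. We call this number $\lambda$. If a track is a single vertex, the flow passing it is invisible inside the ladder. We then treat this flow as one more parameter of the environment, without effect on the cost. In a fan we define $\xi_j$ in the same way, and let $\lambda$ be the vector of the prices on $A$.

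For a fixed candidate, $\lambda$ is affine in the parameters. It is unchanged by restriction to a smaller ladder or fan. Two candidates are *compatible* if they are optimal in environments with the same $\lambda$.

A solution is *pure* if all rails are through and all rungs are split. A candidate of a fan is *quiet* if it is pure or idle. For a rail $Q_i$, put $s_i=1$ if it points right on the first track or left on the second, and $s_i=-1$ otherwise.

**LEMMA 4.2.** *Let $o,o'$ be compatible pure candidates of a ladder or fan, with the same pattern. Then the sequence $(s_i\Delta\ell_i)$ over the rails and the sequence $(\Delta a_j)$ over the rungs each change sign at most three times, zeros being ignored.*

*Proof.* Put $g_i=s_i\Delta\ell_i$ and $h_j=\Delta a_j$, with draws taken from the first track. Let $d_j=p(u_j)-p(u_j')$ in a ladder and $d_j=p(u_j)$ in a fan. Since $\Delta\lambda=0$, the flow through rail $i$ changes by $s_i\Delta\xi_i$.

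Join the points $(\Delta d_j,\Delta\xi_j)$, $0\le j\le N$, to a polygonal curve. A rail moves the point horizontally by $g_i$, and a rung moves it vertically by $-h_j$. Wherever $o$ and $o'$ differ, (3) gives $g_i\Delta\xi_i<0$ and $h_j\Delta d_j<0$. So the curve, unless it is a single point, avoids the origin and winds strictly counterclockwise around it. It suffices to show that it makes at most one and a half turns.

Replace the solution of rung $j$ in $o$ by that in $o'$. This changes the flow through rail $i$ by an amount $D_{ij}$. Let $[i<j]$ be 1 or 0 according as $i<j$ or not. In a fan,

$$s_iD_{ij}=h_j[i<j]+\eta_j,$$

where $\eta_j$ is the change of the flow at the right end. In a ladder, the amount $h_j$ is rerouted along the path of the arborescence between $u_j'$ and $u_j$. This path leaves each track at an end determined by the pattern. Hence

$$s_iD_{ij}=h_j([i<j]-\varepsilon_i),$$

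where $\varepsilon_i\in\{0,1\}$ does not depend on $j$.

Now exchange an arbitrary set of elements, with incidence vector $\theta$. The cost is affine in the lengths for fixed draws, and affine in the draws for fixed lengths. So the sum of the two costs changes by

$$\Gamma(\theta)=-\sum_i\theta_ig_i\Delta\xi_i-\sum_j\theta_jh_j\Delta d_j+2\sum_{i<j}\theta_i\theta_jg_ih_j+2\rho(\theta), \tag{4}$$

where $i$ runs over the rails and $j$ over the rungs, and

$$\rho=\Big(\sum_i\theta_ig_i\Big)\Big(\sum_j\theta_j\eta_j\Big)\ \text{ in a fan},\qquad \rho=-\Big(\sum_i\theta_i\varepsilon_ig_i\Big)\Big(\sum_j\theta_jh_j\Big)\ \text{ in a ladder}.$$

By (C), $\Gamma\ge0$ on $\{0,1\}^N$. Since $\Gamma$ is multilinear, $\Gamma\ge0$ on $[0,1]^N$.

Take a section of the curve from a point $(\alpha_1,\beta_1)$ to a later point $(\alpha_2,\beta_2)$, and let $\theta$ give the fraction of each step that it covers. With coordinates $(\alpha,\beta)$, the first two terms of (4) equal $-\int\beta\,d\alpha+\int\alpha\,d\beta$. The sum over $i<j$ equals both $\int(\beta-\beta_2)\,d\alpha$ and $-\int(\alpha-\alpha_1)\,d\beta$. Therefore

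$$\Gamma=\alpha_1(\beta_2-\beta_1)-\beta_2(\alpha_2-\alpha_1)+2\rho .$$

Suppose that the curve makes more than one and a half turns. In a fan, start just before a crossing of the positive $\beta$-axis and stop just after the next crossing of the negative $\beta$-axis, so that $\alpha_1=\alpha_2>0$. Then $\sum\theta_ig_i=0$, so $\rho=0$ and $\Gamma=\alpha_1(\beta_2-\beta_1)<0$.

In a ladder, start just before a crossing of the negative $\alpha$-axis and stop just after the next crossing of the positive $\alpha$-axis, so that $\beta_1=\beta_2>0$. Then $\sum\theta_jh_j=0$, so $\rho=0$ and $\Gamma=-\beta_2(\alpha_2-\alpha_1)<0$. Both cases contradict $\Gamma\ge0$. □

**LEMMA 4.3.** *Let $\mathcal F$ be a set of pairwise compatible candidates of a ladder, or quiet candidates of a fan. If its members have at most $M$ different restrictions to each of the $N$ elements, then $|\mathcal F|\le(2NM)^{O(1)}$.*

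*Proof.* We may fix the pattern. Suppose first that all members are pure. Encode each value $s_i\ell_i$ by at most $M$ threshold bits, and concatenate the codes in the order of the rails. By Lemma 4.2, no five positions show both $10101$ and $01010$. By the Sauer–Shelah lemma [16], a set of binary words of length $n$ that shatters no five positions has at most $(n+1)^4$ members. The same applies to the draws. By (3), lengths and draws determine a member, so $|\mathcal F|\le(NM+1)^8$.

In general, call a split rail a *break*. A stretch without breaks contains at most one through rung. In a ladder, two would close an undirected cycle. In an idle fan, they would give two arcs entering a connected part of the arborescence.

Group the members according to the first break, the last break, the at most two through rungs outside them, and the solutions on these elements. What remains are at most four pure stretches and the part $Z$ between the first and the last break. Group further by the patterns induced on these parts. There are $(2NM)^{O(1)}$ groups, and the pure stretches have been counted. It remains to show that two members of a group agree on $Z$.

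In a ladder, the solution on a break determines the flow on its track, and then $\lambda$ determines the flow on the other track. So both members have the same net flow into $Z$ at each of its ports. Exchanging $Z$ merely exchanges the flows on $Z$ and leaves the total cost unchanged.

In an idle fan, $Z$ is served entirely from $A$ and does not affect the prices on $A$. These prices and the amounts passed on to the two breaks are the same for both members. Again an exchange leaves the total cost unchanged. In both cases (C) shows that the members agree on $Z$. □

**LEMMA 4.4.** *Let a ladder or fan be split recursively into at most five ladders or fans, through $D\ge1$ levels and with $O(m)$ pieces in all. For fans, count only quiet candidates, and assume that their restrictions are quiet. Suppose that each final piece has at most $B$ candidates, and that no piece has more than $B$ pairwise compatible candidates. Then the whole has at most $(Bm)^{O(D)}$ candidates.*

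*Proof.* For a candidate $o$ of one of the pieces, let $\Lambda(o)$ be the set of the values of $\lambda$ over the environments in which $o$ is optimal. By (A) this set is convex, and by (B) it is contained in the set of each restriction of $o$.

Two disjoint convex sets in $\mathbb R^n$ can be distinguished by the signs of at most $n$ affine functions. To see this, separate them weakly by a hyperplane and continue inside the hyperplane.

Going up the levels, we refine a partition of the $\lambda$-space so that each class meets at most $B$ of the sets $\Lambda(o)$ of each piece treated so far. For the final pieces one class suffices. Now fix a class and a piece of the next level. A candidate is determined by its pattern and its restrictions, so only $O(B^5)$ of the sets of this piece meet the class. For each disjoint pair among them choose distinguishing affine functions. Do this for all pieces of the level, and divide the class according to the signs of all these functions.

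Since the dimension is bounded, this gives $(Bm)^{O(1)}$ new classes. For each piece, the sets that meet one new class intersect pairwise, so there are at most $B$ of them. At the top we have $(Bm)^{O(D)}$ classes, and each accounts for at most $B$ candidates. □

*Proof of Theorem 4.1.* A ladder can be halved repeatedly, so Lemmas 4.3 and 4.4 apply with $D=O(\log m)$.

A tree piece arises from its links and spokes by series and parallel compositions, if we give empty spokes to the leaves. Call the spokes and the intermediate results *branches*. A branch minus a smaller branch inside it is a fan whose rails are links and whose rungs are branches. A branch itself is a fan with one rung.

We first count the quiet candidates of such a fan. Their restrictions to the rungs are idle. By Lemma 3.1, a pairwise compatible set has $O(Mm)$ restrictions to each rung. By Lemma 4.3, it has $(Mm)^{O(1)}$ members.

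A fan with $n\ge2$ links and spokes splits into at most five fans, each with at most $n/2$ of them. Indeed, cut it before and after a weighted median element. If that element is a branch which is still too large, take a minimal branch in it with more than half of its links and spokes. Use the two parts of this branch and its complement. Quiet candidates restrict to quiet ones, so Lemma 4.4 bounds their number by $(Mm)^{O(\log m)}$.

Finally, take any candidate of the tree piece. Call a spoke *busy* if it contains an arc of a path from $r$ to $A$. The path to a vertex of $A$ from its nearest proper ancestor in $A\cup\{r\}$ can use a spoke only at its beginning or at its end, since a spoke has just one port outside $A$. So at most $2|A|$ spokes are busy. There are $(Mm)^{O(1)}$ choices for them and their solutions.

In the tree of compositions, mark the paths from the root to the busy spokes and cut them where they fork. This divides the rest of the piece into a bounded number of fans whose rungs contain no busy spoke. These rungs are idle. If a path from $r$ to $A$ uses one rail of such a fan, it must use all of them, and then no rung can be through. So the candidate is pure or idle on each of these fans, and the bound follows. □

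## 5. Networks without the excluded minors

Call a piece *small* if it has at most $2^{(\log m)^c}$ candidates for a bounded $c$. A single edge is small, and so is a piece with one port, which has at most one candidate. By (B), a small piece stays small if unnecessary ports are dropped. By Theorem 4.1, ladders and tree pieces made of small pieces are small. This increases $c$, but all inductions below have bounded length.

Recall Tutte's decomposition [18], which can be computed efficiently [12]. A 2-connected multigraph splits along pairs of vertices into a tree of *components*. These are cycles, bonds and simple 3-connected graphs, and each of them is a minor of the multigraph. Root the tree at a component containing $v_0$. Every other component, together with its descendants, then forms a bundle. This bundle is represented by an edge of the parent component. We allow edges that carry no arcs.

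**THEOREM 5.1.** *Let $G$ be 2-connected with no minor $F_t$ or $L_t^+$, where $t\ge3$. Then all bundles of the Tutte decomposition are small. In a 3-connected component, every set of edges that forms a piece with a bounded number of ports is small.*

Four lemmas prepare the proof. Consider the path of components from an edge $e$ to an edge $f$. Each component on it has an entering and a leaving edge. It is a *cross* if it is $K_4$ and these two edges are disjoint. It is *beaded* if it is 3-connected and not a cross.

Given two disjoint paths $P$ and $Q$, a *bead on $Q$* consists of a cycle and a path. The cycle avoids $P$ and meets $Q$ in a subpath with distinct ends $z,w$. The path leads to $P$ from a vertex of the cycle other than $z,w$, and otherwise avoids $Q$ and the cycle. If $t$ beads follow one another on $Q$ and are otherwise disjoint outside $P$, then contracting $P$ gives an $F_t$ minor.

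**LEMMA 5.2.** *In a beaded component, the ends of the entering edge are joined to the ends of the leaving edge by two disjoint paths, one of which carries a bead. Hence $2t-1$ beaded components on one path of the decomposition give an $F_t$ minor.*

*Proof.* Choose the paths $P,Q$ with as few vertices as possible. One of them may be a single vertex. Both are induced.

Every connected component of the rest of the graph has at least three neighbours on $P\cup Q$. If one has neighbours on both paths, a tree connecting three of them gives a bead. So suppose that there is none of this kind, but that some component has all its neighbours on $Q$.

For each such component take the open interval of $Q$ between its extreme neighbours. Let $I$ be a maximal connected union of these intervals. It contains a vertex, and its two ends do not separate the graph. So some vertex of $I$ is adjacent to $P$. This vertex lies in the interval of one of the components, which gives a bead.

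It remains to consider the case that $P\cup Q$ contains all vertices. Since all degrees are at least three, both paths have at least two vertices. Their first vertices $u\in P$ and $u'\in Q$ have neighbours $w'\in Q-u'$ and $w\in P-u$, respectively. The edges $uw'$ and $u'w$ give another pair of disjoint paths. By minimality, $w$ and $w'$ are the second vertices of $P$ and $Q$, for every such choice. Then $\{w,w'\}$ separates $u,u'$ from all other vertices. So there are no others, and the component is a cross.

Every component has two disjoint paths between its entering and its leaving edge. Concatenate them, and realize the edges by paths in their bundles. One of the two resulting paths carries $t$ beads. □

In the next two lemmas $R$ is a 3-connected graph with no minor $F_t$ or $L_t^+$. A *strip* of $R$ is a ladder whose elements are single edges, which begins and ends with a rung, and which has four distinct ports, its *corners*. Only the corners meet further edges of $R$.

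**LEMMA 5.3.** *For every $N$ there is an $N'$, depending only on $N$ and $t$, such that every subdivision $\Omega$ of the $2\times N'$ grid in $R$ has $N$ consecutive rungs that are rungs of one strip.*

*Proof.* A *window* is the part of $\Omega$ between two of its rungs, and a *cell* is a window between consecutive rungs. A connected subgraph disjoint from a window has neighbours in fewer than $4t$ of its cells. Otherwise $2t$ of these cells are disjoint, and in $t$ of them the neighbour misses the same side of $\Omega$. These cells give $F_t$, with the subgraph as hub.

Take $2t$ disjoint long windows. For each such window $W$, let $C$ be the union of the at most two connected components of $R-W$ that meet $\Omega$, and put $R_W=R-C$. The graphs $R_W$ are 2-connected and pairwise disjoint. Add to $R_W$ edges $e$ and $f$ joining the ends of the first and of the last rung of $W$.

If the path of components from $e$ to $f$ had a beaded component for every $W$, we could join the paths of Lemma 5.2 along $\Omega$ and obtain $F_t$. So for some $W$ it consists of cycles, bonds and crosses. Then $R_W$ is a sequence of rails, rungs and crosses, formed by subgraphs with two ports each. The two sides of $W$ run through all these ports, and each rung of $W$ joins two of them.

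The set $C$ has neighbours in fewer than $8t$ cells, so there is a long run of cells without such neighbours. Inside this run each of the subgraphs is a single edge, since otherwise its ports would separate $R$. We have thus found a long strip, except that crosses may be inserted in it.

Suppose that a section of it has $t-1$ crosses. The pair of vertices after the first cross does not separate $R$. So a path outside the section joins one of its left corners to one of its right corners. Contracting the rails gives $L_t^+$, a contradiction. Hence there are fewer crosses, and a long section contains none. □

**LEMMA 5.4.** *Let $X$ be a bounded set of vertices of $R$. There are vertex-disjoint strips avoiding $X$ with the following property. If each is replaced by the 4-cycle on its corners, the resulting minor $K$ of $R$ has no $2\times N'$ grid minor, for a bounded $N'$.*

*Proof.* Choose a family of disjoint strips avoiding $X$ with as many non-corner vertices as possible. Suppose that $K$ has a long grid minor. Since the grid has maximum degree three, $K$ contains a subdivision of it. This lifts to a subdivision in $R$ whose rungs end in vertices of $K$. By Lemma 5.3, thirty of these rungs, $e_1,\dots,e_{30}$, are rungs of a strip $S$ that avoids $X$ and runs from $e_1$ to $e_{30}$.

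A member of the family contains only four vertices of $K$, so it meets at most four of the $e_i$. It is also connected. Hence a member that meets the section from $e_{10}$ to $e_{21}$ lies strictly between $e_6$ and $e_{25}$. Likewise, a member that meets the section from $e_6$ to $e_{25}$ lies strictly between $e_2$ and $e_{29}$.

Each of these members has a Hamiltonian cycle. Every cycle of $S$ consists of two rungs and the parts of the tracks between them. So these members are sections of $S$, and since they are disjoint, they are linearly ordered.

Extend the section from $e_{10}$ to $e_{21}$, if necessary, to the first rung of the leftmost member meeting it and to the last rung of the rightmost one. Every member is then contained in the resulting strip or disjoint from it. Replace the contained members by this strip. All non-corner vertices remain so, and the ends of $e_{15}$ become new ones. This contradicts the choice of the family. □

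Call a colouring of a graph *good* if in every connected subgraph without a cut vertex some colour appears exactly once. Huynh et al. [13, Theorem 1] proved that graphs without a $2\times N'$ grid minor have good colourings with a number of colours depending only on $N'$.

In the next lemma, $K$ is a graph with no $F_t$ minor in which some vertex-disjoint 4-cycles are *marked*. Each marked cycle stands, as a whole, for a small piece with its four vertices as ports. All other edges stand for small bundles. Subgraphs contain all or none of the edges of each marked cycle.

**LEMMA 5.5.** *Let $H\subseteq K$ have a good colouring with a bounded number of colours, and let $A$ be a bounded set of vertices outside $H$. At each vertex $v$ of $H$ attach any number of spokes, which are small pieces with ports in $A\cup\{v\}$ and connected subgraphs of $K$ containing $v$. If the union of $H$ and the spokes is a piece with ports $A$, then it is small.*

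*Proof.* We use induction on the number of colours. Without colours $H$ is empty. The induction hypothesis has the following consequence.

(∗) Let $B$ be a block of $H$ with small connected spokes at its vertices, and let $Z$ be a set of at most two of its vertices. Their union, with ports $A\cup Z$, is small.

To see this, let $v$ have a colour that is unique in $B$. Let $Y$ consist of $Z$, $v$, and the vertices of the marked cycles of $B$ that meet $Z\cup\{v\}$. Then $|Y|\le12$. Apply the hypothesis to $B-Y$ and $A\cup Y$, treating the edges from $Y$ as additional spokes. All remaining pieces have their ports in $A\cup Y$ and can be added by Theorem 4.1.

By Theorem 4.1 we may also assume that $H$ is connected. Root $H$ at a vertex, and let $z(B)$ be the vertex of a block $B$ nearest to the root. Let $S(w)$ consist of everything that hangs below a vertex $w$, including all spokes at $w$ and below.

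Call $w$ *active* if $S(w)$ meets $A$. Otherwise $S(w)$ has only one port and is small. A block $B$ is *heavy* if it has at least two active vertices other than $z(B)$.

A downward path passes through at most $(t-1)|A|$ heavy blocks. In each of them consider three vertices: $z(B)$, the active vertex at which the path continues (any active vertex, in the last block), and another active vertex $w$. In a 2-connected graph any three vertices lie in different branch sets of a triangle minor. Moreover, $S(w)$ contains a path from $w$ to $A$. If $t$ of these paths ended at the same vertex, we would obtain $F_t$.

We now show that $S(w)$ is small, by induction on the largest number of heavy blocks on a downward path in it. Descend from $w$ through the blocks $B$ with exactly one active vertex $w'\ne z(B)$. Such a block, with the pieces hanging at its other vertices outside $z(B)$, is a bundle with ports $z(B),w'$. It is small by (∗), applied with $A=\emptyset$. These bundles are the links of a tree piece.

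The spokes of this tree piece are the given spokes at the vertices reached, and the blocks at which the descent stops, each with everything below it. A block without active vertices gives a piece with one port. A heavy block gives a small piece, by (∗) and the induction on heavy blocks. So $S(w)$ is small by Theorem 4.1. Taking $w$ to be the root completes the proof. □

*Proof of Theorem 5.1.* First let $R$ be a 3-connected component, and consider a set of its edges, all standing for small bundles, with a bounded set $X$ of ports. Apply Lemma 5.4. Each strip avoids $X$, so it lies entirely inside or outside the piece. Those inside are small by Theorem 4.1.

Mark the corresponding 4-cycles of $K$. By [13], Lemma 5.5 applies with $A=X$ and with the edges leaving $X$ as spokes. The edges inside $X$ are added by Theorem 4.1. So the piece is small.

It remains to treat the bundles. Let $e$ be the edge joining a bundle to its parent component. The *rank* of the bundle is the largest number of beaded components on a path from $e$ to one of its edges. By Lemma 5.2 the rank is less than $2t$. We use induction on the rank, and distinguish three cases for the top component of the bundle.

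- If it is a cycle or a bond, the bundle arises by series or parallel compositions from bundles of no larger rank.
- If it is $K_4$, the bundle is a cross composition. The middle bundle has no larger rank, and the four side bundles have smaller rank.
- Otherwise all its edges other than $e$ stand for bundles of smaller rank. The bundle is then small by the first part of the proof.

Unfold the first two cases until only single edges and bundles of the third kind remain. This takes $O(m)$ compositions. By Lemmas 3.1 and 3.2, $\sigma$ and $\tau$ are at most sums of $O(m)$ terms, each polynomial in the number of candidates of a piece already known to be small. So the bundle is small. □

*Proof of Theorem 1.2(i).* The flow entering a block of $G$ and the flows leaving it are fixed. We may therefore solve each block separately and assume that $G$ is 2-connected. Double an edge at $v_0$, the copy carrying no arcs, and root the Tutte decomposition at the resulting bond.

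In cycles and bonds, merge the bundles one at a time. The intermediate bundles are small by Lemma 3.1. The 3-connected components exclude the planar graph $F_t$ and so have bounded treewidth [15]. A tree decomposition, computed by [4], splits their edges recursively into sets with a bounded number of ports. These sets are small by Theorem 5.1. Now Theorem 2.1 applies. □

*Proof of Theorem 1.1(i).* Enlarge $X$ so that it contains $v_0$ and at least four vertices. Make $X$ a clique by adding edges that carry no arcs. Deleting an edge from a minor model removes one edge of the minor or splits at most one branch set, and so leaves a constant fraction of a long $F_s$ or $L_s$. Hence the new graph has no minor $F_{t'}$ or $L_{t'}$, and no minor $L_{t'}^+$, for a bounded $t'$.

Blocks not containing $X$ contribute only constant costs and fixed demands. The clique lies in one 3-connected component, which we take as the root. By Theorem 5.1, the network with ports $X$ is small. The function $H_X$ is the minimum of the affine costs of its candidates whose only auxiliary arc is $(r,v_0)$. □

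## 6. Hard networks

We describe an arc by the pair (fixed charge, cost per unit). All positive demands will be at least 1, so fixed charges can be written in the form (1).

The first construction encodes a half-product, an objective whose minimization is known to be hard [3]. Let $b_1,\dots,b_n$ be positive integers with sum $b$, and let $B\le b$ be a positive integer. Put $D=5b$ and $\alpha_i=(2D+2B-b_i)b_i$. The network has the following arcs, for $1\le i\le n$.

| Arc | Fixed charge | Cost per unit |
|---|---|---|
| $(v_0,u_0)$ | $0$ | $0$ |
| $(u_{i-1},u_i)$ | $\alpha_i$ | $0$ |
| $(u_{i-1},w_i)$ | $Db_i$ | $0$ |
| $(w_i,u_i)$ | $0$ | $2b_i$ |
| $(v_0,w_i)$ | $0$ | $D$ |

The nonzero demands are $q(w_i)=b_i$ and $q(u_n)=D+y$, where $y\ge0$. The graph is a minor of $F_{n+1}$, and deleting $v_0$ leaves $T_n$.

**LEMMA 6.1.** *Let $C=\sum_i(\alpha_i+Db_i)$. The optimal cost is the minimum of $C+S^2-2(B-y)S$ over all subset sums $S$ of $b_1,\dots,b_n$.*

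*Proof.* Serving $u_n$ along $u_0,u_1,\dots,u_n$ and each $w_i$ from $v_0$ costs $C\le17b^2<D^2$. So in an optimal arborescence the path to $u_n$ uses no arc $(v_0,w_i)$.

Let $I$ be the set of indices $i$ for which this path visits $w_i$, and let $S=\sum_{i\in I}b_i$. For $i\notin I$, serving $w_i$ from $v_0$ costs $Db_i$, and the other way is no cheaper. The total cost is therefore

$$C+\sum_{i\in I}\Big(2b_i\big(D+y+\sum_{j\in I,\,j>i}b_j\big)-\alpha_i\Big)=C+S^2-2(B-y)S. \qquad\square$$

*Proof of Theorem 1.2(ii).* For $y=0$, the optimal cost is $C-B^2$ if and only if $B$ is a subset sum. □

In the order $v_0,u_0,w_1,u_1,\dots$, every initial segment has at most three vertices with arcs leaving it, and all indegrees are at most two. So (P) is NP-hard even for the narrow, sparse networks at which the method of [6] is aimed.

*Proof of Corollary 1.3.* Contracting the additional edge of $L_4^+$ shows that it has a $K_5$ minor. So (i) follows from Theorem 1.2.

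For (ii), note that deleting any vertex from $F_{2t+2}$ or from $L_{4t+3}$ leaves a $T_t$ minor. If $G-v_0$ has no $T_t$ minor, then $G$ has neither of these graphs as a minor, and Theorem 1.2(i) applies. If $\mathcal G$ contains every $T_t$, we use the networks of Lemma 6.1. □

*Proof of Theorem 1.1(ii).* Suppose that $\mathcal G$ contains every $F_t$. Take $b_i=2^{i-1}$ and $B=b$ in Lemma 6.1. Each $S\in\{0,\dots,b\}$ is the unique minimizer at $y=b-S$, so there are $2^n$ linear pieces.

Now suppose that $\mathcal G$ contains every $L_t$. Take layers $\{u_i,u_i'\}$, $0\le i\le n$, and join $v_0$ to layer 0 at no cost. This graph is a minor of $L_{n+2}$. Put

$$\theta_n=2^{n+1},\qquad\theta_{i-1}=\theta_i+2^{i-1},\qquad Q=2^{n+3},\qquad K_i=(2Q+1)^i .$$

The arcs from $u_{i-1}$ to layer $i$ have the pair $(0,K_i)$, and those from $u_{i-1}'$ have the pair $(K_i\theta_i,0)$. Let $q(u_{i-1})=2^i$ for $1\le i\le n$. The last layer has the demands $\theta_n+d_n$ and $\theta_n-d_n$, where $d_n$ is odd and $|d_n|<2^n$. All other demands are zero, and the total demand is less than $Q$.

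In any arborescence, the arcs entering the layers before $i$ cost at most $2Q\sum_{j<i}K_j<K_i$. So in an optimal one, a vertex of layer $i$ with positive integral throughput below $\theta_i$ is served from $u_{i-1}$. A vertex with throughput above $\theta_i$ is served from $u_{i-1}'$.

By downward induction, the throughputs of $u_i$ and $u_i'$ are $\theta_i+d_i$ and $\theta_i-d_i$, where

$$d_{i-1}=2^{i-1}-|d_i| .$$

For $i\ge1$, the number $d_i$ is odd and $|d_i|<2^i$. Hence the optimal arborescence is unique. It determines the signs of $d_n,\dots,d_1$, and these determine $d_n$.

The $2^n$ values of $d_n$ thus give $2^n$ different arborescences, each strictly cheaper than all others near its own demand vector. Their costs are distinct linear pieces of $H_X$ for $X=\{u_n,u_n'\}$, if the base demands on $X$ are taken to be zero. In both constructions $m=O(n)$. □

## 7. Conclusions

For acyclic single-source networks with piecewise linear concave costs, the graphs $F_t$ and $L_t$ are the only obstructions, among minor-closed classes, to value functions of quasi-polynomial size. The two families behave differently with respect to complexity. The graphs $F_t$ make (P) NP-hard. The graphs $L_t$, which underlie the layered test networks with two vertices per layer in [6], are planar, and they do not prevent a quasi-polynomial algorithm in a planar class that omits some $F_t$.

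The classification of the complexity is not complete for arbitrary minor-closed classes. Theorem 1.2 leaves open those that omit some $F_t$ but contain every $L_t^+$. We also do not know whether quasi-polynomial time can be improved to polynomial time, or whether the algorithmic results extend to concave costs given by an oracle.

## References

1. Ahmed, S., He, Q., Li, S. and Nemhauser, G.L. (2016), On the computational complexity of minimum-concave-cost flow in a two-dimensional grid, *SIAM Journal on Optimization* 26; arXiv:1602.08515.
2. Aubry, S. and Le Daeron, P.Y. (1983), The discrete Frenkel–Kontorova model and its extensions I, *Physica D* 8: 381–422.
3. Badics, T. and Boros, E. (1998), Minimization of half-products, *Mathematics of Operations Research* 23: 649–660.
4. Bodlaender, H.L. (1996), A linear-time algorithm for finding tree-decompositions of small treewidth, *SIAM Journal on Computing* 25: 1305–1317.
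5. Bougeret, M., Jansen, B.M.P. and Sau, I. (2020), Bridge-depth characterizes which structural parameterizations of vertex cover admit a polynomial kernel, *Proceedings of ICALP 2020*; arXiv:2004.12865.
6. Burkard, R.E., Dollani, H. and Thach, P.T. (2001), Linear approximations in a dynamic programming approach for the uncapacitated single-source minimum concave cost network flow problem in acyclic networks, *Journal of Global Optimization* 19: 121–139.
7. Davis, M., Hammarsten, C., Menon, S., Pasaylo, M. and Sheridan, D. (2023), Classifying tractable instances of the generalized cable-trench problem, arXiv:2309.12853.
8. Erickson, R.E., Monma, C.L. and Veinott Jr., A.F. (1987), Send-and-split method for minimum-concave-cost network flows, *Mathematics of Operations Research* 12: 634–664.
9. Guisewite, G.M. and Pardalos, P.M. (1991), Algorithms for the single-source uncapacitated minimum concave-cost network flow problem, *Journal of Global Optimization* 1: 245–265.
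10. Gusfield, D. (1980), *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley.
11. He, Q., Ahmed, S. and Nemhauser, G.L. (2015), Minimum concave cost flow over a grid network, *Mathematical Programming* 150: 79–98.
12. Hopcroft, J.E. and Tarjan, R.E. (1973), Dividing a graph into triconnected components, *SIAM Journal on Computing* 2: 135–158.
13. Huynh, T., Joret, G., Micek, P., Seweryn, M.T. and Wollan, P. (2022), Excluding a ladder, *Combinatorica* 42; arXiv:2002.00496.
14. Mulmuley, K. (1999), Lower bounds in a parallel model without bit operations, *SIAM Journal on Computing* 28: 1460–1509.
15. Robertson, N. and Seymour, P.D. (1986), Graph minors V. Excluding a planar graph, *Journal of Combinatorial Theory B* 41: 92–114.
16. Sauer, N. (1972), On the density of families of sets, *Journal of Combinatorial Theory A* 13: 145–147.
17. Topkis, D.M. (1978), Minimizing a submodular function on a lattice, *Operations Research* 26: 305–321.
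18. Tutte, W.T. (1966), *Connectivity in Graphs*, University of Toronto Press.
19. Tuy, H., Ghannadan, S., Migdalas, A. and Värbrand, P. (1996), A strongly polynomial algorithm for a concave production-transportation problem with a fixed number of nonlinear variables, *Mathematical Programming* 72: 229–258.
20. Ward, J.A. (1999), Minimum-aggregate-concave-cost multicommodity flows in strong-series-parallel networks, *Mathematics of Operations Research* 24: 106–129.
21. Zangwill, W.I. (1968), Minimum concave cost flows in certain networks, *Management Science* 14: 429–450.
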